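# Hardness of Minimizing Exclusive-Or Sums of Products

Claude

*Autonomous unpublished manuscript*

**Abstract**

An exclusive-or sum of products (ESOP) is an XOR of conjunctions of literals. We consider the problem of finding an ESOP with the fewest terms for a function $f:\{0,1\}^d\to\{0,1\}$ given by its truth table, and prove that it is NP-hard. We also prove that, unless NP $\subseteq$ DTIME$(n^{\mathrm{poly}(\log n)})$, it has no polynomial time $d^{1-\varepsilon}$ approximation for any constant $\varepsilon>0$. Khot and Saket obtained this factor for DNF formulas. For ESOPs, in which terms can cancel, no proof of hardness appears to have been known even for exact minimization.

The minimum ESOP size of $f$ is the rank of its truth table as a $2\times\cdots\times2$ tensor over $\mathbb F_2$. Hence, under the same assumption, the rank of an $\mathbb F_2$-tensor of unrestricted order with $N$ entries cannot be approximated within $\log^{1-\varepsilon}N$. The earlier hardness factors for tensor rank that we know of are constants close to 1.

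## 1 Introduction

There are two standard ways to write a boolean function as a sum of *terms*, i.e. ANDs of literals. If the sum is an OR we get a DNF formula, and if it is an XOR we get an ESOP. In both cases the *size* is the number of terms. Minimum size ESOPs have been studied at least since the work of Even, Kohavi and Paz [EKP67]. They are sought in practice by heuristics such as that of Mishchenko and Perkowski [MP01]. They are also used to synthesize reversible and quantum circuits, where each term becomes one multiply controlled NOT gate [FTR07]. We write TT-MinESOP for the problem of finding a minimum size ESOP from a truth table of length $N=2^d$.

Much is known about the corresponding DNF problem. Masek [Mas79] proved that it is NP-complete. Feldman [Fel06] and Allender, Hellerstein, McCabe, Pitassi and Saks [AHM⁺06] proved a hardness factor of $d^\gamma$ for some $\gamma>0$. Khot and Saket [KS08] raised the factor to $d^{1-\varepsilon}$, assuming NP $\not\subseteq$ DTIME$(n^{\mathrm{poly}(\log n)})$. Later work established hardness for OR-AND-MOD circuits [HOS18], constant depth formulas [Ila20], multi-output circuits [ILO20] and partial functions [Hir22].

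The DNF reductions all use the fact that every term lies inside $f^{-1}(1)$. Minimization is then a covering problem, and the reduction decides which terms are available. An ESOP may use any of the $3^d$ terms and cancel the unwanted part with other terms. We know of no earlier proof that TT-MinESOP is hard.

The problem also has an algebraic form. The nonzero functions of one bit are $x$, $\bar x$ and $1$, so terms are exactly the rank one tensors in $(\mathbb F_2^2)^{\otimes d}$, and minimum ESOP size is tensor rank. Håstad [Hås90] proved that tensor rank is NP-hard. Swernofsky [Swe18] and Bläser, Ikenmeyer, Jindal and Lysikov [BIJL18] proved that it is NP-hard to approximate within a constant slightly above 1. These results concern tensors with three large modes. They do not transfer to ESOPs, since a vector in a large mode need not split into a product over single bits.

In this paper we show that TT-MinESOP is NP-hard, and that it is hard to approximate within $d^{1-\varepsilon}$ under the assumption used in [KS08].

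## 2 Overview of Our Reductions

We now state the results and describe the two steps of the proof. The first step controls cancellations, and the second turns an additive gap into a multiplicative one.

### 2.1 Exact minimization

**Theorem 1** *It is NP-complete to decide, given the truth table of $f$ and a number $s$, whether $f$ has an ESOP of size at most $s$.*

**Overview of Reduction:** We draw an instance of four dimensional matching in a cube of logarithmic dimension. Sets become squares, elements become points, and incidences become paths. Gadget constructions inside the cube go back to Masek [Mas79]. We call the squares and the edges of the paths *tiles*. A perfect matching yields a partition of $f^{-1}(1)$ into tiles.

The difficulty is to show that no other term helps. Summing both sides of an ESOP over a subcube gives a linear equation, a classical device in this area (see [DDT78]). For each point $u$ of $f^{-1}(1)$ we choose a biased random subcube that meets $f^{-1}(1)$ only in $u$. Some term of the ESOP must meet this subcube in an odd number of points. Adding up the probabilities of this event, with suitable weights, assigns a *value* to every term. We show that each tile has value 1, while each other term, wherever it lies in the cube, has value at most $0.96$.

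### 2.2 Approximate minimization

**Theorem 2** *Let $\varepsilon>0$. Unless NP $\subseteq$ DTIME$(n^{\mathrm{poly}(\log n)})$, no polynomial time algorithm approximates the minimum ESOP size of $f:\{0,1\}^d\to\{0,1\}$, given its truth table, within factor $d^{1-\varepsilon}$. The same holds for the minimum number of literals in an ESOP, and for the minimum number of subcubes in a partition of $f^{-1}(1)$.*

**Corollary 3** *Under the same assumption, the rank over $\mathbb F_2$ of an explicitly given tensor with $N$ entries cannot be approximated in polynomial time within factor $\log^{1-\varepsilon}N$, even if every mode has dimension two.*

**Overview of Reduction:** The function $f$ above needs at least $r$ terms whether or not a matching exists, where $r$ is mostly the cost of the paths. The optima in the two cases differ only by a small fraction of $r$. For DNF formulas, such an overhead is removed by making many copies of the instance share it [Fel06, AHM⁺06]. This relies on it being harmless to cover a point twice, which fails for XOR.

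We use instead the AND of $k$ copies of $f$ on disjoint variables. Its terms are $k$-tuples of terms. In the YES case about $r^k$ of them suffice. In the NO case we arrange that every ESOP of $f$ has many terms that are not tiles, *however many tiles it uses*. Each of the $k$ positions then requires many terms that are not tiles in that position. One term cannot serve many positions, because it loses a factor $0.96$ in each. The $k$ requirements therefore add up, and the gap grows linearly in $k$.

We obtain the required matching instances from the linear equations of Khot and Ponnuswami [KP06], which are also the starting point of the minimization result in [KS08].

**Organization of the paper.** Section 3 defines the problems and states the gap theorems. Section 4 gives the basic reduction and proves Theorem 1. Section 5 proves Theorem 2. Appendix A constructs the matching instances.

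## 3 Preliminaries

Logarithms are to base 2. We identify a term with a string in $\{0,1,*\}^d$, with the subcube it defines, and with the indicator function of that subcube. Its *directions* are its starred coordinates. The *distance* between two strings is the number of coordinates in which they differ. For a subcube $C$ and a function $g$, let

$$\langle C,g\rangle=\sum_{x\in C}g(x)\pmod 2 .$$

This is linear in $g$. If $t$ is a term, then $C\cap t$ is empty or a subcube, so $\langle C,t\rangle=1$ exactly when $C\cap t$ is a single point.

**Definition 1** *An ESOP for $f$ is a list of terms, possibly with repetitions, whose sum modulo 2 is $f$. Its least possible length is $\mathrm{esop}(f)$. The least number of subcubes in a partition of $f^{-1}(1)$ is $\mathrm{part}(f)$.*

A partition is an ESOP, so $\mathrm{esop}(f)\le\mathrm{part}(f)$.

**Definition 2** *An instance $\mathcal I=(U,\mathcal S)$ of* 4-Matching *consists of a set $U$, divided into four parts $U_h$ for $h\in\{0,1\}^2$, and a family $\mathcal S$ of subsets of $U$. Every set has exactly one element from each part, and every element lies in at least one and at most four sets. The size of $\mathcal I$ is $n=|U|+|\mathcal S|$. We use two objectives.*

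1. *$\mathrm{miss}(\mathcal I)$ is the least number of elements left uncovered by a subfamily of pairwise disjoint sets.*
2. *$\mathrm{even}(\mathcal I)$ is the least number of elements covered an even number of times by an arbitrary subfamily.*

Deciding whether $\mathrm{miss}(\mathcal I)=0$ is NP-complete. Indeed, three dimensional matching is NP-complete when each element lies in at most three triples [GJ79], and we can duplicate one of its three parts.

We prove the following gap version in Appendix A.

**Theorem 4** *There is a deterministic quasi-polynomial time reduction from* 3SAT *to instances $\mathcal I$ of* 4-Matching *of size $n$ such that:*

*YES Case. If the formula is satisfiable, then $\mathrm{miss}(\mathcal I)\le n\cdot2^{-\Omega(\sqrt{\log n})}$.*

*NO Case. If it is not, then $\mathrm{even}(\mathcal I)=\Omega(n/\log^3n)$.*

From it we derive the next theorem in Section 5. This gives Theorem 2 for both $\mathrm{esop}$ and $\mathrm{part}$. Literals are treated at the end of that section.

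**Theorem 5** *For every $\varepsilon>0$ there is a deterministic quasi-polynomial time reduction from* 3SAT *to the truth table of a function $g$ on $d$ variables and a number $s$ such that:*

*YES Case. If the formula is satisfiable, then $\mathrm{part}(g)\le s$.*

*NO Case. If it is not, then $\mathrm{esop}(g)>d^{1-\varepsilon}s$.*

## 4 Reduction from 4-Matching to TT-MinESOP

Let $\mathcal I=(U,\mathcal S)$ have size $n\ge2$. Its incidence graph has node set $U\cup\mathcal S$ and maximum degree four. Greedily choose a coloring $\chi$ with 17 colors in which nodes at graph distance one or two get different colors.

Let $\ell=400\lceil\log n\rceil$. Give the nodes codewords of length $2\ell$, weight exactly $\ell$, and pairwise distance at least $\ell/2$. To find them, greedily pick $n$ strings $z\in\{0,1\}^\ell$ at pairwise distance at least $\ell/4$, and append to each its complement. The Gilbert–Varshamov bound shows that this succeeds, and it takes polynomial time.

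**Variables:** There are two variables that hold a string $h\in\{0,1\}^2$, and one block of $2\ell$ variables for each color. Their total number is $d_0=2+34\ell=O(\log n)$.

For a node $v$ and $0\le i\le\ell$, let $c_v^i\in\{0,1\}^{34\ell}$ consist of the first $i$ ones of the codeword of $v$, placed in block $\chi(v)$, and zeros elsewhere. Write $c_v=c_v^\ell$.

**Points:** For each set $S$ and each element $p\in S$, with $p\in U_h$, the *wire* from $S$ to $p$ is the path $u_0,\dots,u_{2\ell}$ given by

$$u_i=(h,\;c_S+c_p^i),\qquad u_{2\ell-i}=(h,\;c_p+c_S^i)\qquad(0\le i\le\ell).$$

It first writes the codeword of $p$ and then erases that of $S$. Let $F$ be the union of all wires, and let $f$ be the indicator function of $F$. The truth table of $f$ can be written down in polynomial time.

**Tiles:** Two consecutive points of a wire form a one dimensional subcube, called a *link*. The first points of the four wires from $S$ form the two dimensional subcube $\{0,1\}^2\times\{c_S\}$, called the *hub* of $S$. A *tile* is a link or a hub.

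For $u\in F$, let $\mathrm{dir}(u)$ be the set of all directions of tiles that contain $u$.

### 4.1 Local structure

Every point of $F$ has the form $(h,c_v+c_w^i)$ for adjacent nodes $v,w$. We then say that $v$ *owns* the point. Two points are *close* if their distance is less than $\ell/4$.

**Lemma 6** *If $u=(h,c_v+c_w^i)$ and $u'=(h',c_{v'}+c_{w'}^{i'})$ are close and $v\ne v'$, then $w'=v$ and $w=v'$.*

**Proof:** In block $\chi(v)$ the point $u$ holds the codeword of $v$. In this block $u'$ holds zero, or the codeword of $v'$, or the first $i'$ ones of the codeword of $w'$. The first two options are at distance at least $\ell/2$ from the codeword of $v$, so the third holds. Comparing weights gives $\ell-i'<\ell/4$. The codewords of $v$ and $w'$ are then at distance less than $\ell/2$, so $w'=v$. By symmetry $w=v'$. ■

In particular, two different wires meet only if they end at the same element, and then only in their last point. To see this, apply Lemma 6 to the two descriptions of a common point. They must have the same owner $v$. Distinct neighbors of $v$ have distinct colors, so $i=i'=0$. Finally, $v$ cannot be a set, since its four wires have different values of $h$.

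It follows that $|\mathrm{dir}(u)|\le4$ for every $u$. Also $|F|\le8\ell n$, and the choice of $\ell$ gives

$$|F|\cdot(0.6)^{\ell/8-4}\le0.001.\tag{1}$$

A *patch* is either a wire with its links, or the set of all points owned by one node with the tiles contained in that set. The tiles of a patch connect all its points.

**Lemma 7** *Every set of pairwise close points of $F$ lies in a patch. Moreover:*

*(a) Distinct tiles of a patch have disjoint sets of directions. In particular they share at most one point.*

*(b) If $u$ is a point and $B$ a tile of the same patch, and $u\notin B$, then no direction of $B$ is in $\mathrm{dir}(u)$.*

*(c) If $u\ne u'$ are points of a patch, then they differ in a direction of some tile of the patch that contains $u'$.*

*(d) If $B$ is a tile and $j$ is not a direction of $B$, then $j\notin\mathrm{dir}(u)$ for some $u\in B$.*

**Proof:** Choose an owner for each of the given points. If the owners all agree, we are done. Otherwise take points $u,u'$ with different owners $v,v'$. By Lemma 6 both lie on the wire between $v$ and $v'$. The owner of any further point differs from $v$ or from $v'$, so Lemma 6 puts that point on the same wire.

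Consider the patch of a node $v$. Its links on the wire towards a neighbor $w$ use distinct coordinates of block $\chi(w)$, and different neighbors have different blocks. Its hub, if it has one, uses the two coordinates of $h$. The only other tiles that touch the patch are links at the midpoints of its wires. Their directions lie in block $\chi(v)$, which the patch does not use. This proves (a) and (b) for such a patch.

Now consider the wire from $S$ to $p$. Its links use distinct coordinates of blocks $\chi(S)$ and $\chi(p)$. The other tiles that touch it are the hub of $S$ and the last links of wires from other sets $S'\ni p$. These use the coordinates of $h$ or a block $\chi(S')\notin\{\chi(S),\chi(p)\}$. This proves (a) and (b) for wires.

For (c), take a shortest chain of tiles of the patch from $u$ to $u'$, and let $B$ be its last tile. The chain reaches $B$ at a point other than $u'$. By (a), that point agrees with $u$ in all directions of $B$.

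For (d), if $B$ is a hub, then the links at its four corners have different directions. If $B$ is a link, then one of its endpoints $u$ is an interior point of a wire, and lies in just one other link $B'$. Either $j\notin\mathrm{dir}(u)$, or $j$ is the direction of $B'$. In the second case, apply (b) to $B'$ and the other endpoint of $B$. ■

### 4.2 The value of a term

Give the point $u_i$ of a wire the weight $\omega(u_i)=1/4$ if $i$ is even, and $3/4$ if $i$ is odd. Every tile has total weight 1. The total weight of $F$ is

$$r=\frac{|U|}4+4\ell|\mathcal S|=\Theta(n\log n).$$

For $u\in F$, choose a random subcube $C\ni u$ as follows. Each coordinate $j\in\mathrm{dir}(u)$ is fixed to $u_j$. Each other coordinate is, independently, starred with probability $0.6$ and fixed to $u_j$ with probability $0.4$. For a term $t$, let

$$a(u,t)=\Pr[\langle C,t\rangle=1].$$

The event says that in every coordinate $C$ and $t$ allow exactly one common value. So $a(u,t)$ is a product over the coordinates $j$ of the following factors.

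| | $t_j=u_j$ | $t_j=*$ | $t_j=1-u_j$ |
|---|---|---|---|
| $j\in\mathrm{dir}(u)$ | $1$ | $1$ | $0$ |
| $j\notin\mathrm{dir}(u)$ | $1$ | $0.4$ | $0.6$ |

Any other point of $F$ that is close to $u$ differs from it in a coordinate of $\mathrm{dir}(u)$, by Lemma 7(c), and so never lies in $C$. A point that is not close to $u$ lies in $C$ with probability at most $(0.6)^{\ell/4}$. By (1), we have $C\cap F=\{u\}$ with probability at least $0.999$.

The *probe* $C_u$ is the subcube $C$ conditioned on this event. It always satisfies $\langle C_u,f\rangle=1$. Define the *value* of a term $t$ by

$$\mathrm{val}(t)=\sum_{u\in F}\omega(u)\Pr[\langle C_u,t\rangle=1].$$

The following lemma is the core of the analysis.

**Lemma 8** *Every tile has value 1. Every other term has value at most $0.96$.*

**Proof:** If $t$ is a tile, then $t\subseteq F$, so $\langle C_u,t\rangle=1$ exactly when $u\in t$. Hence $\mathrm{val}(t)=1$.

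Suppose $t$ is not a tile. Let $P$ be the set of $u\in F$ that are at distance less than $\ell/8$ from $t$ and have $a(u,t)>0$. Put

$$\Sigma=\sum_{u\in P}\omega(u)\,a(u,t).$$

For $u\notin P$, the table gives $a(u,t)\le(0.6)^{\ell/8-4}$. By (1),

$$\mathrm{val}(t)\le\frac{\Sigma+0.001}{0.999}.$$

It therefore suffices to prove $\Sigma\le0.95$.

The points of $P$ are pairwise close, so they lie in a patch. Call a tile of this patch *crowded* if it contains at least two points of $P$. Let $b$ be the number of crowded tiles, and let $b_u$ be the number of those that contain $u$. Call $u\in P$ *lone* if $b_u=0$, and let $q$ be the number of lone points. We claim that for $u\in P$,

$$a(u,t)\le\begin{cases}(0.4)^{b-b_u}(0.6)^{q}&\text{if }b_u\ge1,\\[2pt](0.4)^{b}(0.6)^{q-1}&\text{if }b_u=0.\end{cases}\tag{2}$$

First let $B$ be a crowded tile with $u\notin B$. Two points of $P\cap B$ differ in a direction $j$ of $B$. Neither has a zero factor in coordinate $j$, so $t_j=*$. By Lemma 7(b), $j\notin\mathrm{dir}(u)$. Thus $j$ contributes a factor $0.4$ to $a(u,t)$.

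Next let $u'\ne u$ be lone. By Lemma 7(c), some tile $B\ni u'$ of the patch has a direction $j$ with $u_j\ne u'_j$. Since $a(u',t)>0$, we have $t_j\ne1-u'_j=u_j$. The only point of $P$ in $B$ is $u'$, so $u\notin B$ and $j\notin\mathrm{dir}(u)$. Thus $j$ contributes a factor of at most $0.6$.

The tiles used in these two arguments are all distinct. By Lemma 7(a) so are the coordinates, which proves (2).

Let

$$Q=\sum_{u\in P:\;b_u\ge1}\omega(u)(0.4)^{b-b_u}=\sum_{B\text{ crowded}}\ \sum_{u\in P\cap B}\omega(u)\,\frac{(0.4)^{b-b_u}}{b_u}.$$

Since all weights are at most $3/4$, (2) gives

$$\Sigma\le(0.6)^qQ+\tfrac34\,q\,(0.4)^b(0.6)^{q-1}.\tag{3}$$

We have $Q=0$ if $b=0$, and $Q\le1$ if $b=1$. Suppose $b\ge2$. For $1\le b_u<b$, the inequality $b/b_u\le2^{b-b_u}$ gives

$$\frac{(0.4)^{b-b_u}}{b_u}\le\frac{(0.8)^{b-b_u}}b\le\frac{0.8}b .$$

For $b_u=b$ the left side equals $1/b$. At most one point has $b_u=b$, by Lemma 7(a), and its weight is at most $3/4$. So each crowded tile contributes at most $(\frac34+0.8\cdot\frac14)/b$ to $Q$, and $Q\le0.95$.

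We finish with four cases.

*Case 1: $b=0$.* By (3), $\Sigma\le\frac34q(0.6)^{q-1}\le0.9$.

*Case 2: $b\ge1$ and $q\ge1$.* By (3), $\Sigma\le(0.6)^{q-1}(0.6+0.3q)\le0.9$.

*Case 3: $b\ge2$ and $q=0$.* Then $\Sigma\le Q\le0.95$.

*Case 4: $b=1$ and $q=0$.* Then $P$ lies in one tile $B$. Since $t\ne B$, there is a coordinate $j$ with $t_j\ne B_j$. If $j$ is a direction of $B$, then some $u\in B$ has $u_j=1-t_j$, and $a(u,t)=0$. Otherwise Lemma 7(d) gives $u\in B$ with $j\notin\mathrm{dir}(u)$, and $a(u,t)\le0.6$. As $B$ has weight 1 and $\omega(u)\ge1/4$, we get $\Sigma\le1-\frac14\cdot0.4=0.9$. ■

### 4.3 Analysis

#### 4.3.1 YES Case

**Lemma 9** $\mathrm{part}(f)\le r+\mathrm{miss}(\mathcal I)$.

**Proof:** Take a family of disjoint sets that leaves $\mathrm{miss}(\mathcal I)$ elements uncovered.

- For a set in the family, use its hub, and on each of its wires use the links $u_1u_2,u_3u_4,\dots,u_{2\ell-1}u_{2\ell}$.
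- For any other set, on each of its wires use the links $u_0u_1,u_2u_3,\dots,u_{2\ell-2}u_{2\ell-1}$.

These tiles are disjoint and each has weight 1, so there are at most $r$ of them. They cover all of $F$ except one point for each uncovered element. Add those points as singletons. ■

#### 4.3.2 NO Case

**Lemma 10** *If $\mathrm{esop}(f)\le r$, then $\mathrm{miss}(\mathcal I)=0$.*

**Proof:** Take an ESOP for $f$ with at most $r$ terms. Since $\langle C_u,f\rangle=1$, every outcome of every probe has $\langle C_u,t\rangle=1$ for some term $t$ of the ESOP. So the values of the terms sum to at least $r$. By Lemma 8 there are exactly $r$ terms, and all are tiles.

These tiles cover $F$ and have total weight $r$, so they partition $F$. Along a wire, used and unused links must alternate. Hence the last link of a wire is used exactly when the hub at its start is used. The point representing an element lies in exactly one used link. So the sets whose hubs are used partition $U$. ■

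Lemmas 9 and 10 show that $\mathrm{esop}(f)\le r$ if and only if $\mathrm{miss}(\mathcal I)=0$. The problem is in NP because every function on $d$ variables has an ESOP of size at most $2^d$. This proves Theorem 1.

For the approximation result we need a bound that allows any number of tiles.

**Lemma 11** *Every ESOP for $f$ has at least $\mathrm{even}(\mathcal I)/4$ terms that are not tiles.*

**Proof:** Fix an ESOP for $f$ in which $z$ terms are not tiles. Call $u\in F$ *defective* if it lies in an even number of the tiles of the ESOP, counted with multiplicity.

If $u$ is defective, the tiles contribute 0 to $\langle C_u,f\rangle=1$. So for every outcome of $C_u$, one of the other $z$ terms has $\langle C_u,t\rangle=1$. The total weight of the defective points is therefore at most the total value of those terms, which is at most $z$ by Lemma 8. Hence there are at most $4z$ defective points.

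Let $\mathcal M$ be the family of sets whose hubs occur an odd number of times. For an element $p$, let $F_p$ be the union of the wires that end at $p$. The sets $F_p$ partition $F$. Each has odd size, since it consists of one common endpoint and $2\ell$ further points per wire. A link has 0 or 2 points in $F_p$. The hub of $S$ has one point in $F_p$ if $p\in S$, and none otherwise.

Suppose $\mathcal M$ covers $p$ an even number of times. Then the number of incidences between points of $F_p$ and tiles of the ESOP is even. Since $|F_p|$ is odd, some point of $F_p$ is defective. There are at least $\mathrm{even}(\mathcal I)$ such elements $p$, so $\mathrm{even}(\mathcal I)\le4z$. ■

## 5 Amplifying the Gap

Let $f$ be the function constructed from $\mathcal I$ in Section 4. For a positive integer $k$, define

$$g(x^1,\dots,x^k)=f(x^1)\wedge\cdots\wedge f(x^k),$$

a function of $d=kd_0$ variables. A term on these variables is a tuple $T=(t^1,\dots,t^k)$ of terms on $d_0$ variables. Let $\nu(T)$ be the number of its components that are not tiles.

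**Lemma 12** *Every ESOP for $g$ satisfies*

$$\sum_T\nu(T)\,(0.96)^{\nu(T)-1}\ \ge\ \frac14\,k\,r^{k-1}\,\mathrm{even}(\mathcal I),\tag{4}$$

*where the sum is over its terms. Consequently $\mathrm{esop}(g)\ge k\,r^{k-1}\,\mathrm{even}(\mathcal I)/100$.*

**Proof:** Fix $i\in[k]$. For each $j\ne i$, independently pick a point $u\in F$ with probability $\omega(u)/r$, and let $C^j$ be a probe at $u$. Then $\langle C^j,f\rangle=1$ always, and for every term $t$,

$$\Pr[\langle C^j,t\rangle=1]=\frac{\mathrm{val}(t)}r .$$

Sum the identity $g=\sum_TT$ modulo 2 over all $x^j\in C^j$, for every $j\ne i$. This gives

$$f=\sum_T t^i\prod_{j\ne i}\langle C^j,t^j\rangle\pmod2 .$$

So the $i$th components of the surviving terms form an ESOP for $f$. Lemma 11 applies to it for every outcome of the probes. Taking expectations,

$$\sum_{T:\;t^i\text{ is not a tile}}\ \prod_{j\ne i}\frac{\mathrm{val}(t^j)}r\ \ge\ \frac{\mathrm{even}(\mathcal I)}4 .$$

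By Lemma 8, each product on the left is at most $(0.96)^{\nu(T)-1}/r^{k-1}$. Summing over $i$ counts each $T$ exactly $\nu(T)$ times, and gives (4).

The bound on $\mathrm{esop}(g)$ follows because $\nu\,(0.96)^{\nu-1}\le\sum_{j\ge0}(0.96)^j=25$ for every $\nu\ge0$. ■

### 5.1 Analysis

Let $\mathcal I$ be the instance from Theorem 4. We may assume that its size $n$ is large. Set

$$A=\lceil6/\varepsilon\rceil,\qquad k=\lceil\log n\rceil^A,\qquad s=2r^k .$$

Then $d=\Theta(\log^{A+1}n)$. The truth table of $g$ is computed in time $2^{O(d)}$, which is quasi-polynomial in the size of the formula.

#### 5.1.1 YES Case

A product of partitions is a partition. By Lemma 9,

$$\mathrm{part}(g)\le(r+\mathrm{miss}(\mathcal I))^k\le r^k\exp\!\left(k\cdot2^{-\Omega(\sqrt{\log n})}\right)\le s .$$

#### 5.1.2 NO Case

By Lemma 12 and $r=\Theta(n\log n)$,

$$\frac{\mathrm{esop}(g)}s\ \ge\ \frac{k\cdot\mathrm{even}(\mathcal I)}{200\,r}\ =\ \Omega\!\left(\frac k{\log^4n}\right)\ =\ \Omega\!\left(\frac d{\log^5n}\right).$$

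Since $d^\varepsilon=\Omega(\log^6n)$, this exceeds $d^{1-\varepsilon}$. Theorem 5 follows.

#### 5.1.3 Counting literals

In the YES case $g$ has an ESOP with at most $ds$ literals. In the NO case, take an ESOP with $\Lambda$ literals and no repeated terms. It has at most $\Lambda+1$ terms.

A term with $\nu(T)\le k/2$ has at least $(k/2)(d_0-2)\ge d/4$ literals. Such terms contribute at most $100\Lambda/d$ to the left side of (4). Every other term contributes at most $k(0.96)^{k/2-1}\le1/d$. Hence

$$\frac{101\Lambda+1}d\ \ge\ \frac14\,k\,r^{k-1}\,\mathrm{even}(\mathcal I).$$

This gives $\Lambda/(ds)=\Omega(d/\log^5n)$, and completes the proof of Theorem 2. Corollary 3 follows since $\mathrm{esop}(g)$ is the rank of a tensor with $N=2^d$ entries.

## 6 Conclusion

We do not show that the factor $d^{1-\varepsilon}$ is optimal. The greedy $O(d)$ approximation for DNF formulas does not apply to ESOPs, and the true hardness may be much larger. Lemma 12 examines one copy of $f$ at a time, and a bound that multiplies across copies could give a factor superpolynomial in $d$.

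Only the reduction for exact minimization runs in polynomial time. It remains open whether a constant factor approximation is NP-hard.

Finally, the tensors in Corollary 3 have growing order, and Lemma 8 uses the fact that $\mathbb F_2^2$ has just three nonzero vectors. Our argument gives no comparable bound for tensors of order three or for other fields.

## A Proof of Theorem 4

For a system $\mathcal A$ of linear equations over $\mathbb F_2$, let $\mathrm{unsat}(\mathcal A)$ be the least number of equations violated by an assignment. We use the following result of Khot and Ponnuswami [KP06]; see also [KS08, Theorem 15].

**Theorem 13** *There is a deterministic quasi-polynomial time reduction from* 3SAT *to systems $\mathcal A$ of $m$ linear equations over $\mathbb F_2$, in which each equation has three variables and each variable occurs in seven equations, such that:*

*YES Case. If the formula is satisfiable, then $\mathrm{unsat}(\mathcal A)\le m\cdot2^{-\Omega(\sqrt{\log m})}$.*

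*NO Case. If it is not, then $\mathrm{unsat}(\mathcal A)=\Omega(m/\log^3m)$.*

### A.1 Construction

Replace each variable by seven copies, one for each occurrence, and join consecutive copies by equality equations. Call the new system $\mathcal A'$. Each of its variables occurs at most three times, and

$$\mathrm{unsat}(\mathcal A)/7\le\mathrm{unsat}(\mathcal A')\le\mathrm{unsat}(\mathcal A).\tag{5}$$

For the upper bound, give all copies of a variable the same value. For the lower bound, give each original variable the value of its first copy. Every violated equation of $\mathcal A$ is then either violated in $\mathcal A'$ or contains a variable with a violated equality. Each violated equality accounts for at most seven equations.

The variables and equations of $\mathcal A'$ form a bipartite graph of maximum degree three, whose edges are the occurrences $(e,x)$. By König's theorem we can properly color its edges, in polynomial time, using three of the four strings in $\{0,1\}^2$.

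**Elements.** An occurrence $(e,x)$ of color $h$ gives two elements $(e,x,0)$ and $(e,x,1)$ of $U_h$. In addition, each variable and each equation gets one *anchor* in $U_h$ for every color $h$ that is absent from its edges. So each has at least one anchor.

**Sets.** For a variable $x$ and a bit $\beta$, the set $S_{x,\beta}$ consists of the anchors of $x$ and the elements $(e,x,1-\beta)$ for all equations $e$ containing $x$. For an equation $e$ and an assignment $\alpha$ to its variables that satisfies it, the set $S_{e,\alpha}$ consists of the anchors of $e$ and the elements $(e,x,\alpha(x))$ for all variables $x$ of $e$.

Every set has one element in each part, and every element lies in between one and four sets. This is an instance $\mathcal I$ of 4-Matching of size $n=\Theta(m)$.

### A.2 YES Case

Given an assignment $\sigma$ for $\mathcal A'$, choose $S_{x,\sigma(x)}$ for every variable $x$, and $S_{e,\sigma|_e}$ for every satisfied equation $e$. These sets are disjoint. They cover all elements except four for each violated equation. By (5),

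$$\mathrm{miss}(\mathcal I)\le4\,\mathrm{unsat}(\mathcal A')\le n\cdot2^{-\Omega(\sqrt{\log n})}.$$

### A.3 NO Case

Given any subfamily, set $\sigma(x)=1$ exactly when it contains $S_{x,1}$. Fix an equation $e$. Suppose that its anchors and all the elements $(e,x,0)$ are covered an odd number of times. Let $E$ be the set of assignments $\alpha$ for which $S_{e,\alpha}$ is in the subfamily.

The anchors show that $|E|$ is odd. For each variable $x$ of $e$, the element $(e,x,0)$ shows that

$$\sigma(x)+\sum_{\alpha\in E}(1+\alpha(x))=1\pmod 2 .$$

Hence $\sigma|_e=\sum_{\alpha\in E}\alpha$. A sum of an odd number of solutions of a linear equation over $\mathbb F_2$ is again a solution, so $\sigma$ satisfies $e$.

Thus every equation violated by $\sigma$ has an element of its own that is covered an even number of times. By (5),

$$\mathrm{even}(\mathcal I)\ge\mathrm{unsat}(\mathcal A')=\Omega(n/\log^3n).$$

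This proves Theorem 4. ■
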